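# Approximation Guarantees and Their Limits for the 2-Dimensional Cell Suppression Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely the minimum weight of the secondary suppressions can be approximated in a two-dimensional table with $N$ cells and prescribed protection intervals.

For nonnegative integer tables with unit weights we obtain ratio $O(\log 2\Lambda)$, where $\Lambda$ is the sum of the protection levels. This requires one of two conditions. Either all totals may be suppressed and the grand total is not sensitive; or exactly the inner cells may be suppressed, and each sensitive cell has a large enough cell outside its row and column. The ratio is optimal up to a constant unless $\mathcal P=\mathcal{NP}$.

If the weight of a cell is its value, or a fixed positive power of it, ratio $2^{\log^{1-\varepsilon}N}$ is impossible in polynomial time unless $\mathcal{NP}$ has quasi-polynomial algorithms. This holds with one sensitive cell and 10% protection, even if the algorithm may weaken the protection by the same factor.

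For arbitrary weights, bounds and protection levels, we give an approximation scheme when the number of columns is fixed. Its running time is doubly exponential in that number, which is unavoidable under the Exponential Time Hypothesis.

**Keywords:** Statistical Disclosure Control, Cell Suppression, Approximation Algorithms, Hardness of Approximation.

## 1 Introduction

Before releasing a table, a statistical office hides the entries that would reveal too much about individual respondents. The row and column totals usually give these entries away, so further entries have to be hidden as well. The office wants to lose as little information as possible in doing so.

| | North | Centre | South | Total |
|---|---|---|---|---|
| Mining | **40** | 3 | 57 | 100 |
| Textiles | 25 | 60 | 15 | 100 |
| Food | 2 | 30 | 48 | 80 |
| Total | 67 | 93 | 120 | 280 |

*Figure 1: Turnover by sector and region.*

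Suppose that cell (1,1) in Figure 1 is sensitive, and that every value from 36 to 44 must remain possible for it. If we hide it together with (1,2), (3,1) and (3,2), an attacker who knows that entries are nonnegative confines it to $[10,42]$, which is not enough. Hiding it with (1,3), (2,1) and (2,3) leaves $[25,65]$, which is enough.

We follow the formulation of Fischetti and Salazar [9]. The table has *inner* entries $a_{ij}$ for $1\le i\le n$ and $1\le j\le m$, row totals $a_{i0}$, column totals $a_{0j}$ and a grand total $a_{00}$. It therefore has $N=(n+1)(m+1)$ cells.

Each cell $e$ has a weight $w_e\ge0$ and a publicly known range $[a_e-lb_e,\,a_e+ub_e]$. Some cells may be declared unsuppressible. A set $PS$ of $p$ sensitive cells is given, with integer protection levels $0\le LPL_e\le lb_e$ and $0\le UPL_e\le ub_e$, not both zero. We write $\Lambda$ for the sum of all these levels.

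A set $SUP\supseteq PS$ of suppressed cells is *feasible* if, for each $e\in PS$, both $a_e-LPL_e$ and $a_e+UPL_e$ occur as values of $e$ in tables consistent with the ranges and the published cells. The *Cell Suppression Problem* (CSP) asks for a feasible set minimizing $w(SUP\setminus PS)$. We call this minimum $OPT$, and assume that a feasible set exists.

A table is *nonnegative* if its entries are nonnegative integers and every suppressible cell has range $[0,+\infty)$. Protection is *$\rho$-relative* if $LPL_e=UPL_e=\lceil\rho a_e\rceil$ for all $e\in PS$. The library instances in [9] use $\rho=0.1$, and the weight of a nonzero candidate cell is its value.

CSP is strongly $\mathcal{NP}$-hard [13]. It has been treated by heuristics [5, 13] and by branch-and-cut [9], and Gusfield [12] solved a special case in polynomial time. When all ranges are unbounded, it becomes the minimum-weight bridgeless subgraph problem of [9]. That problem has a 2-approximation by the method of [18], and a $(1.5+\varepsilon)$-approximation when the sensitive cells form a connected graph [16]. For arbitrary protection intervals in nonnegative tables, we know of no earlier results on which ratios are attainable.

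Our arguments build on the following work.

- The idea of routing all new arcs through one extra node is used by Frank [10]. Kortsarz and Nutov [14] combine it with Wolsey's greedy theorem [19] to obtain a logarithmic ratio for connectivity augmentation, where arbitrary new arcs may be added; see also [2]. In a table the data dictate the available arcs and their capacities, so the extra node has to be built out of cells.
- Label cover hardness is known for capacitated network design [3, 4, 8], and we use the layered construction of that work. Here, however, the cost of a cell is determined by its capacity, and every cell has infinite capacity in one direction.
- Our approximation scheme reduces CSP to a multidimensional knapsack problem, which we treat by the method of Frieze and Clarke [11].

Section 2 recalls the network model and introduces a relaxation of it. Section 3 derives the logarithmic guarantee for unit weights. Section 4 shows that this guarantee is tight, and that nothing comparable exists for value weights. Section 5 treats tables with few columns, and Section 6 lists what remains open. In particular, we do not improve the factor 2 for the bridgeless subgraph problem.

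## 2 A hub relaxation

The standard network [5, 9] has row nodes $r_0,\dots,r_n$ and column nodes $c_0,\dots,c_m$. Each cell has a *forward* arc of capacity $ub_e$, namely:

- $(r_i,c_j)$ for an inner cell;
- $(c_0,r_i)$ for a row total, and $(c_j,r_0)$ for a column total;
- $(r_0,c_0)$ for the grand total.

It also has the opposite, *reverse* arc, of capacity $lb_e$. In a nonnegative table, an inner cell thus lets any amount pass from its row to its column, and at most $a_e$ from its column to its row. Infinite capacities may be replaced by $\Lambda$.

Let $D(SUP)$ consist of the arcs of the suppressed cells. The changes to the table that the attacker cannot rule out correspond to the circulations of $D(SUP)$.

A sensitive cell $e$ with forward arc $(u,v)$ gives two *demands*, $(e,v,u,UPL_e)$ and $(e,u,v,LPL_e)$. Demands of level zero are discarded. A demand $(e,s,t,L)$ is *met* if $D(SUP\setminus\{e\})$ has an $s$–$t$ flow of value $L$. The set $SUP$ is feasible exactly when all demands are met [9, Section 2].

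Let $Z$ be a set of suppressible, non-sensitive cells. We form the network $D^*(Z)$ from $D(PS)$ by adding a node $h$, the *hub*. For each arc $(u,v)$ of each cell in $Z$, we add arcs $(u,h)$ and $(h,v)$, both with the capacity of $(u,v)$.

We call $Z$ *hub-feasible* if, for every demand $(e,s,t,L)$, the network $D^*(Z)$ without the arcs of $e$ has an $s$–$t$ flow of value $L$. If $PS\cup Z$ is feasible then $Z$ is hub-feasible, because flow on $(u,v)$ can be sent along $u,h,v$.

Fix a demand $k=(e,s,t,L)$. Let $S$ range over the sets of row and column nodes with $s\in S$ and $t\notin S$. Let $g_k(S)$ be the capacity leaving $S$ in $D(PS\setminus\{e\})$. For a cell $z$, let $\mu_z(S)$ be the capacity of its arcs with tail in $S$, and $\mu'_z(S)$ that of its arcs with head outside $S$. Define

$$\varphi_k(Z)=\min\Big\{L,\ \min_S\Big[g_k(S)+\sum_{z\in Z}\mu_z(S)\Big]\Big\},\tag{1}$$

and define $\varphi'_k(Z)$ in the same way from $\mu'_z$. The bracket in (1) is the capacity of the cut $S$ in the hub network, and its primed version is the capacity of $S\cup\{h\}$. Put

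$$\Phi=\sum_k(\varphi_k+\varphi'_k).$$

**Lemma 2.1** *The function $\Phi$ is nondecreasing and submodular, and can be evaluated in polynomial time. A set $Z$ is hub-feasible if and only if $\Phi(Z)=2\Lambda$.*

**Proof.** Each inner minimum is a minimum cut, computed after identifying $h$ with $t$ or with $s$. This gives the claim on evaluation. The last assertion follows from the max-flow min-cut theorem, and monotonicity is clear.

Write $b(S,Z)$ for the bracket in (1). We have

$$b(S,Z)+b(S',Z')\ \ge\ b(S\cap S',Z\cup Z')+b(S\cup S',Z\cap Z').$$

Indeed, $g_k$ is submodular. A cell in $Z\cap Z'$ contributes equally to both sides, since $\mu_z$ is modular. A cell in exactly one of $Z,Z'$ contributes at least as much on the left, since $\mu_z$ is nondecreasing.

Taking $S$ and $S'$ to be minimizers for $Z$ and $Z'$ shows that $\min_S b(S,Z)$ is submodular in $Z$. Truncating a nondecreasing submodular function at $L$ preserves submodularity. For $\varphi'_k$, exchange $S\cap S'$ and $S\cup S'$. □

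## 3 Minimizing the number of suppressions

In this section the table is nonnegative and all weights are 1. We consider two publication rules.

**(A)** Every total may be suppressed, and the grand total is not sensitive. Any set of non-sensitive inner cells, for instance the zeros, may be unsuppressible.

**(B)** Every inner cell may be suppressed, and no total may be. For each sensitive cell $e$, some inner cell outside the row and the column of $e$ has value at least $\max\{LPL_e,UPL_e\}$.

Under either rule, the hub can be simulated with a constant number of extra cells for each member of $Z$.

### 3.1 Using the totals as a hub

**Lemma 3.1** *Under rule (A), a hub-feasible set $Z$ yields in polynomial time a feasible set with at most $3|Z|+1$ secondary suppressions.*

**Proof.** By a *line* we mean a row $i\ge1$ or a column $j\ge1$, including its total. Suppress $PS$, $Z$, the grand total, and the total of every line that meets $Z$.

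Take a demand $(e,s,t,L)$ and a flow of value $L$ for it in the hub network. Close this flow into a circulation through $e$. For $f\in PS$, let $\Delta_f$ be the flow on the forward arc of $f$ minus that on its reverse arc. Then $a_f+\Delta_f\ge0$, and $\Delta_e=\pm L$ is the required change of $e$.

We build a new table by adding $\Delta_f$ to every sensitive inner cell $f$.

If $e$ is the total of row $i$, we make one further change. Conservation at $r_i$ says that $\Delta_e$ is the sum of the changes just made in row $i$, plus the net flow $\delta$ from $r_i$ to $h$. The cells of $Z$ in this row are all inner. If there are none then $\delta=0$, and otherwise $-\delta$ is at most the sum of their values. We can therefore distribute $\delta$ among them while keeping them nonnegative. A sensitive column total is treated symmetrically.

Now recompute all totals. The new table is nonnegative, and $e$ has value $a_e+\Delta_e$.

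It remains to check that no published total has changed. A line that avoids $Z$ has no hub arcs at its node. By conservation, its total is unchanged unless that total is sensitive. All other totals are suppressed by construction. □

### 3.2 Using large inner cells as hubs

**Lemma 3.2** *Under rule (B), a hub-feasible set $Z$ yields in polynomial time a feasible set with at most $11|Z|+5$ secondary suppressions.*

**Proof.** Choose the following inner cells, where they exist, and call them *pivots*:

- a largest cell $(i_1,j_1)$;
- a largest cell $(i_2,j_2)$ outside row $i_1$;
- a largest cell $(i_3,j_3)$ outside column $j_1$;
- a largest cell outside row $i_1$ and column $j_2$;
- a largest cell outside row $i_3$ and column $j_1$.

For every sensitive cell $e=(i,j)$, some pivot is a largest cell outside row $i$ and column $j$. If $i\ne i_1$ and $j\ne j_1$, take the first pivot. If $i=i_1$, take the second, or the fourth when $j=j_2$. If $j=j_1$, take the third, or the fifth when $i=i_3$.

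Suppress $PS$, $Z$ and the pivots. For each $(i,j)\in Z$ and each pivot $(i^*,j^*)$, suppress also $(i,j^*)$ and $(i^*,j)$.

Suppose that a demand $(e,s,t,L)$ is not met, and let $S$ be an $s$–$t$ cut of capacity less than $L$. Let $(i^*,j^*)$ be the pivot selected for $e$. By (B), both of its arcs have capacity at least $L$, so $r_{i^*}$ and $c_{j^*}$ lie on the same side of $S$. No forward arc of $D(SUP\setminus\{e\})$ leaves $S$, and $e$ lies in neither row $i^*$ nor column $j^*$.

If both nodes are in $S$, the cells $(i^*,j)$ force $c_j\in S$ for every $(i,j)\in Z$. Put $h$ in $S$. The hub arcs leaving the cut are then the arcs $(h,r_i)$ with $(i,j)\in Z$ and $r_i\notin S$.

If both nodes are outside $S$, the cells $(i,j^*)$ force $r_i\notin S$ for every $(i,j)\in Z$. Put $h$ outside $S$. The hub arcs leaving the cut are then the arcs $(c_j,h)$ with $(i,j)\in Z$ and $c_j\in S$.

In either case, each of these hub arcs has the capacity of its own reverse arc $(c_j,r_i)$, and that arc leaves $S$. The hub network therefore has a cut of capacity less than $L$, a contradiction. □

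### 3.3 The algorithm

We use the following theorem of Wolsey [19]. Let $\Phi$ be an integer-valued, nondecreasing, submodular set function. Start from the empty set, and repeatedly add an element that increases $\Phi$ most, until $\Phi$ reaches its maximum. The resulting set is at most $H(d)$ times as large as any set attaining the maximum. Here $d=\max_z(\Phi(\{z\})-\Phi(\emptyset))$ and $H(d)=1+\frac12+\dots+\frac1d$.

**Theorem 3.1** *For nonnegative tables with unit weights, CSP can be approximated in polynomial time within $3H(2\Lambda)+1$ under rule (A), and within $11H(2\Lambda)+5$ under rule (B).*

**Proof.** If $PS$ is feasible, return it. Otherwise $OPT\ge1$. The secondary cells of an optimal solution form a hub-feasible set. By Lemma 2.1 and Wolsey's theorem, the greedy method finds a hub-feasible $Z$ with $|Z|\le H(2\Lambda)\,OPT$. Apply Lemma 3.1 or Lemma 3.2. □

If all weights lie in $[1,W]$, the same algorithm has these ratios multiplied by $W$. In particular, logarithmic weights such as $\log_2(2+a_e)$ admit a polylogarithmic ratio under (A) or (B) when the numbers in the instance are polynomially bounded.

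The dependence on the size of the levels disappears if a small shortfall in protection is tolerated.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, and for $0<\varepsilon<1$, one can find in polynomial time $O(\log(2p/\varepsilon))\,OPT$ secondary suppressions that provide a fraction $1-\varepsilon$ of every protection level.*

**Proof.** Assume $OPT\ge1$. Apply the greedy method to $\sum_k(\varphi_k+\varphi'_k)/L_k$, where $L_k$ is the level of demand $k$. This function starts at most $4p$ below its maximum. By submodularity, each step multiplies the deficit by at most $1-1/OPT$. Stop when the deficit is at most $\varepsilon$, which takes at most $\lceil OPT\ln(4p/\varepsilon)\rceil$ steps. The current set is hub-feasible for the levels $\lceil(1-\varepsilon)L_k\rceil$, and the two lemmas apply to these levels. □

## 4 Lower bounds

For $0<\rho\le1$ and a positive integer $L$, a cell of value $\lfloor L/\rho\rfloor$ has $\rho$-relative levels exactly $L$. We use this in both constructions below. Rows and columns are identified with their nodes.

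### 4.1 Unit weights

Set cover on $\nu$ elements is $\mathcal{NP}$-hard to approximate within $(1-\varepsilon)\ln\nu$, with a polynomial number of sets [7].

**Theorem 4.1** *Fix a rational $\rho\in(0,\frac12]$. There is a constant $c>0$ such that unit-weight CSP is $\mathcal{NP}$-hard to approximate within $c\log N$. This holds for nonnegative tables with $\rho$-relative protection and positive, polynomially bounded entries, under rule (A) as well as under rule (B).*

**Proof.** Take a set cover instance with elements $u$, nonempty sets $\sigma$ and optimum $\tau$. Put

$$b_u=1+\sum_{\sigma\ni u}|\sigma|,\qquad B=2\max_u b_u.$$

The table has a row for each element, and two further rows $q,q'$. It has a column for each set, two further columns $t,t'$, and $b_u$ *private* columns for each element $u$. The sensitive cells are:

- the four cells in $\{q,q'\}\times\{t,t'\}$, of value $B$;
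- $(u,\sigma)$ for $u\in\sigma$, and $(q,\sigma)$ for all $\sigma$, of value 1;
- $(u,\pi)$ of value 2 and $(q,\pi)$ of value 1, for each private column $\pi$ of $u$;
- $e_u=(u,t)$, of value $\lfloor2b_u/\rho\rfloor$, and hence with levels $2b_u$.

All other inner cells have value 1 and may be suppressed. All levels are at most $B$. The condition on large cells in (B) is therefore witnessed by the opposite corner for the first four cells, and by $(q',t')$ for the others. The argument below applies whether or not totals may be suppressed.

The first four cells protect one another. The sensitive cells of value 1 or 2 have levels 1. Each lies on a cycle of sensitive cells with positive values, so it is protected too. The upper demand of $e_u$ is met along the $b_u$ paths $t,q,\pi,u$, each carrying two units.

Only the lower demand of $e_u$ remains, which asks for $2b_u$ units from $u$ to $t$. Let $S_u$ consist of $u$, its private columns and the sets containing $u$. In $D(PS\setminus\{e_u\})$, the arcs leaving $S_u$ are reverse arcs of capacity 1, and their number is

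$$b_u+\sum_{\sigma\ni u}|\sigma|=2b_u-1.$$

They can all be saturated, since their tails are reached from $u$ by forward arcs and their heads have forward arcs to $t$. So exactly one unit is missing.

Suppressing $(q',\sigma)$ for some $\sigma\ni u$ supplies this unit along $u,\sigma,q',t$. Hence $OPT\le\tau$.

Conversely, a feasible set has, for every $u$, a secondary cell with an end in $S_u$. For each end that is a set column, take that set. For each end that is an element $u$ or a private column of $u$, take any set containing $u$. This gives a cover, so $\tau\le2\,OPT$. Since $N$ is polynomial in the number of elements, the theorem follows. □

In these instances $\Lambda$ is polynomial in $N$, so Theorem 3.1 is tight up to a constant factor.

### 4.2 One sensitive cell

A *label cover* instance consists of a bipartite graph $(U,V,E)$, a set of labels for each vertex, and a nonempty set of admissible label pairs for each edge. Its *value* is the largest fraction of edges that receive an admissible pair when each vertex is given one label.

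We use the following consequence of the PCP theorem [1] and parallel repetition [17]. Fix $\varepsilon>0$, and suppose that $\mathcal{NP}$ does not have quasi-polynomial algorithms. Then no polynomial algorithm distinguishes biregular instances of size $z$ and value 1 from those of value at most $\eta=2^{-\log^{1-\varepsilon}z}$.

We may assume that $|U|=|V|=\nu$ and that all degrees equal $d$. To arrange this, replace each vertex of $U$ by $|V|$ copies and each vertex of $V$ by $|U|$ copies. The size grows polynomially. The value does not change, as one sees by keeping one random copy of each vertex.

**Theorem 4.2** *Fix $\varepsilon>0$ and rationals $\rho\in(0,1]$ and $\lambda>0$. Consider nonnegative tables with polynomially bounded entries, one sensitive inner cell and $\rho$-relative protection, in either of the following settings:*

1. *all entries are positive, all cells may be suppressed, and $w_e=\lceil a_e^{\lambda}\rceil$;*
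2. *all weights are 1, and the zeros and the totals must be published.*

*Put $\Gamma=2^{\log^{1-\varepsilon}N}$. Unless $\mathcal{NP}$ has quasi-polynomial algorithms, no polynomial algorithm always finds secondary suppressions of weight at most $\Gamma\cdot OPT$ that provide a fraction $1/\Gamma$ of both protection levels.*

**Proof.** Take a label cover instance as above, with $\varepsilon/2$ in place of $\varepsilon$. Put $\gamma=\lfloor\eta^{-1/6}\rfloor$; we may assume $\gamma\ge288$. Let $G$ be the number of triples $(uv,\alpha,\beta)$ such that $(\alpha,\beta)$ is admissible for the edge $uv$. Put

$$K=5\gamma(G+1),\qquad L=Kd\nu.$$

*Construction.* We first list the cells of a *skeleton*.

- The sensitive cell $(r,c)$ has value $\lfloor L/\rho\rfloor$, and hence levels $L$.
- Each $u\in U$ is a row, and $(u,c)$ has value $dK$. Each $v\in V$ is a column, and $(r,v)$ has value $dK$.
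- Each label $\alpha$ of $u$ has a column $u_\alpha$, and each label $\beta$ of $v$ has a row $v_\beta$. We join $u$ to $u_\alpha$, and $v_\beta$ to $v$, by a *label path*. This path has an odd number $\kappa$ of cells, each of value $B\ge dK$, and its interior rows and columns are new.
- Each admissible triple $(uv,\alpha,\beta)$ has a new row $x$ and a new column $y$. The cells $(x,u_\alpha)$, $(x,y)$ and $(v_\beta,y)$ have values $K$, 1 and $K$.
- There is one more row $x_0$ and one more column $y_0$. The *return cells* $(r,y_0)$, $(x_0,y_0)$ and $(x_0,c)$ have values 1, $L$ and 1.

Let $\Omega$ be the weight of one label path. We arrange that $\Omega$ is at least the total weight of the skeleton cells outside the label paths. In setting 1, take $\kappa=1$ and $B$ large enough. In setting 2, take $B=dK$ and $\kappa$ large enough. Put $T=3\nu\Omega$.

In setting 2, all other inner cells are zero. In setting 1, add one extra row and one extra column, and give all other inner cells a value $M$ with $M^\lambda>\gamma T$. Every total is then at least $M$.

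In both settings, a set of suppressions of weight at most $\gamma T$ lies inside the skeleton. The size of the table and all its entries are polynomial in $z$.

*Value 1.* Take a labeling that satisfies every edge. Suppress the $2\nu$ paths of its labels, and all skeleton cells outside the label paths. The weight is at most $(2\nu+1)\Omega\le T$.

For each edge $uv$ with labels $\alpha,\beta$, send $K$ units along

$$c,\ u,\ \dots,\ u_\alpha,\ x,\ y,\ v_\beta,\ \dots,\ v,\ r.$$

These flows together respect all capacities and meet the upper demand. The return cells meet the lower demand. Hence $OPT\le T$.

*Value at most $\eta$.* Take any secondary suppressions of weight at most $\gamma T$. Call a label *selected* if its whole path is suppressed. At most $3\gamma\nu$ labels are selected. Call a vertex *heavy* if it has more than $\ell=12\gamma^2$ selected labels, and *light* otherwise. There are at most $\nu/(4\gamma)$ heavy vertices.

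Call a triple *active* if both its vertices are light and both its labels are selected. Give each vertex that has a selected label one such label, independently and uniformly at random. Each active triple is then realized with probability at least $\ell^{-2}$, and the triples of one edge are mutually exclusive. So there are at most $\ell^2\eta d\nu$ active triples.

Let $S$ contain the following nodes:

- the column $c$;
- every light $u$, together with the columns $u_\alpha$ of its selected labels;
- every heavy $v$;
- every row $v_\beta$ such that $v$ is heavy or $\beta$ is not selected;
- the column $y$ of a triple, if its row $v_\beta$ is in $S$;
- the row $x$ of a triple, if its columns $u_\alpha$ and $y$ are both in $S$.

The two ends of a selected label path are on the same side of $S$, and every other label path contains a published cell. We can therefore place the interior nodes of the label paths so that none of their suppressed cells crosses the cut. All remaining nodes, including $r$, are outside $S$.

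Every suppressed cell whose row is in $S$ has its column in $S$. Thus no forward arc leaves $S$. The reverse arcs that can leave $S$ are:

- one arc of capacity $dK$ for each heavy vertex;
- the arc $(u_\alpha,x)$, of capacity $K$, for each active triple;
- the arcs $(y,x)$ and $(c,x_0)$, of capacity 1.

The capacity of the cut is therefore at most

$$\frac{dK\nu}{4\gamma}+K\ell^2\eta d\nu+(G+1)\ \le\ L\Big(\frac1{4\gamma}+\frac{144}{\gamma^2}+\frac1{5\gamma}\Big)\ <\ \frac L\gamma .$$

The sensitive cell thus receives less than a fraction $1/\gamma$ of its upper protection level.

Finally, $N$ is polynomial in $z$, so $\gamma\ge\Gamma$ for large $z$. Given an algorithm as in the statement, test whether its output has weight at most $\gamma T$ and upper protection at least $L/\gamma$. This test distinguishes the two cases. □

The bound $T$ includes the weight of the sensitive cell, so the theorem also holds when primary suppressions are counted in the objective.

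Fischetti and Salazar [9] propose a search for further valid inequalities. The gap just established limits what tractable inequalities can achieve in the worst case.

**Corollary 4.1** *Unless $\mathcal{NP}$ has quasi-polynomial algorithms, no lower bound computable in polynomial time is within a factor $2^{\log^{1-\varepsilon}N}$ of $OPT$ on all instances of either setting of Theorem 4.2. This applies to every linear relaxation that can be solved in polynomial time.*

**Proof.** Such a bound would distinguish $OPT\le T$ from $OPT>\gamma T$. □

## 5 Tables with few columns

Many tables have one short dimension. We now allow arbitrary weights, ranges and protection levels, and any totals may be sensitive or unsuppressible.

### 5.1 An approximation scheme

The number of demands may grow with the number of rows. We first show that all demands can be summarized by one threshold for each set of columns.

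Let $C=\{c_0,\dots,c_m\}$. Every cell joins one row node to one node of $C$. A *pattern* for the row node $r$ is a set of its suppressible cells that includes its sensitive ones. A solution is a choice of one pattern $\pi_r$ for each row node.

For a pattern $\pi$ of $r$ and a set $S\subseteq C$, let $\mathrm{in}_\pi(S)$ be the capacity of its arcs from $S$ to $r$. Let $\mathrm{out}_\pi(S)$ be the capacity of its arcs from $r$ to $C\setminus S$. When $r$ is placed on the cheaper side of a cut whose column part is $S$, it contributes

$$f_\pi(S)=\min\{\mathrm{in}_\pi(S),\mathrm{out}_\pi(S)\}.$$

Consider a demand $k=(e,s,t,L_k)$ whose cell belongs to $r$. One of $s,t$ is $r$, and the other is a column. Call $S$ *relevant* for $k$ if it puts that column on the correct side of an $s$–$t$ cut. The contribution $o_{k,\pi}(S)$ of $r$ itself is $\mathrm{in}_{\pi\setminus\{e\}}(S)$ if $t=r$, and $\mathrm{out}_{\pi\setminus\{e\}}(S)$ if $s=r$. The demand is met exactly when

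$$o_{k,\pi_r}(S)+\sum_{r'\ne r}f_{\pi_{r'}}(S)\ \ge\ L_k\qquad\text{for all relevant }S.\tag{2}$$

For a pattern $\pi$ of $r$, let $\theta_\pi(S)$ be the maximum of 0 and the numbers

$$L_k-o_{k,\pi}(S)+f_\pi(S),$$

taken over the demands $k$ of $r$ for which $S$ is relevant. Adding $f_{\pi_r}(S)$ to both sides of (2), we see that a solution is feasible exactly when

$$\sum_r f_{\pi_r}(S)\ \ge\ \max_r\theta_{\pi_r}(S)\qquad\text{for all }S\subseteq C.\tag{3}$$

**Theorem 5.1** *For $0<\varepsilon\le1$, CSP can be approximated within $1+\varepsilon$ in time $(2^mN)^{O(2^m/\varepsilon)}$ times a polynomial in the input length. In particular, CSP has a polynomial-time approximation scheme for every fixed number of columns.*

**Proof.** Put $d=2^{m+1}$ and $q=\lceil2d/\varepsilon\rceil$. There are at most $(n+1)d$ patterns. The weight of a pattern is that of its non-sensitive cells. If $n+1\le q$, enumerate all solutions.

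Otherwise fix an optimal solution, and guess by enumeration:

- the right-hand side $T_S$ of (3), for each of the $d$ sets $S$;
- its $q$ heaviest patterns.

There are at most $((n+1)d)^{d+q}$ guesses. We analyze the correct one, and return the best feasible solution found over all of them.

In the $q$ guessed rows, keep only the guessed pattern. In the other rows, keep the patterns that are no heavier than any guessed pattern and satisfy $\theta_\pi(S)\le T_S$ for all $S$. Each of these has weight at most $OPT/q$.

Compute an optimal vertex $y$ of the following linear program over the kept patterns:

$$\min\sum_\pi w(\pi)\,y_\pi$$

subject to

$$\sum_{\pi\text{ of }r}y_\pi=1\ \ \text{for all }r,\qquad \sum_\pi f_\pi(S)\,y_\pi\ge T_S\ \ \text{for all }S,\qquad y\ge0.\tag{4}$$

Its value is at most $OPT$. In each row, suppress the union $\hat\pi_r$ of the patterns with $y_\pi>0$.

The vertex has at most $n+1+d$ positive coordinates, and at least one in each row. So at most $d$ rows have more than one, and these rows have at most $2d$ positive coordinates altogether. None of them is a guessed row. The weight of the output is therefore at most

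$$OPT+2d\cdot OPT/q\ \le\ (1+\varepsilon)\,OPT.$$

The thresholds $\theta$ can increase when patterns are united, so we check feasibility through (2). Let $k$ be a demand of $r$, and let $S$ be relevant for it. Every kept pattern $\pi$ of $r$ satisfies

$$T_S\ \ge\ L_k-o_{k,\pi}(S)+f_\pi(S).$$

Average these inequalities with the weights $y_\pi$, and combine the result with (4). The terms $f_\pi(S)$ of row $r$ cancel, leaving

$$\sum_{\pi\text{ of }r}o_{k,\pi}(S)\,y_\pi+\sum_{r'\ne r}\ \sum_{\pi\text{ of }r'}f_\pi(S)\,y_\pi\ \ge\ L_k.$$

Both $o_{k,\pi}(S)$ and $f_\pi(S)$ are nondecreasing in $\pi$. Hence the patterns $\hat\pi_r$ satisfy (2). □

### 5.2 Dependence on the number of columns

We use two known facts. First, for fixed $k\ge3$ and $\varepsilon>0$, vertex cover in $k$-uniform hypergraphs is $\mathcal{NP}$-hard to approximate within $k-1-\varepsilon$ [6]. Second, one can construct in polynomial time $\nu$ nonempty subsets of a set of size $O(k^2\log\nu)$, none contained in the union of $k$ others [15].

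The Exponential Time Hypothesis (ETH) implies that 3-SAT with $z$ variables cannot be solved in time $2^{o(z)}$.

**Theorem 5.2** *For every $\gamma>1$ there is a constant $c$ such that CSP is $\mathcal{NP}$-hard to approximate within $\gamma$ on nonnegative tables with at most $c\log N$ columns, weights 0 and 1, and published zeros and totals. Under ETH, no algorithm achieves ratio $\gamma$ in time $(2^mN)^{2^{o(m)}}$ times a polynomial in the input length.*

**Proof.** Fix $k>\gamma+2$, and take a $k$-uniform hypergraph on $\nu$ vertices. Assign to its vertices sets $T_v\subseteq\{1,\dots,\mu\}$ as above, with $\mu=O(\log\nu)$. For a hyperedge $E$, put $S_E=\bigcup_{v\in E}T_v$. Then $T_v\subseteq S_E$ if and only if $v\in E$.

The table has columns $1,\dots,\mu$ and one further column $t$. It has three kinds of rows.

- For each $j\le\mu$, a row has value $M$ in column $j$ and value 1 in column $t$.
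- For each vertex $v$, a row has value 1 in the columns of $T_v\cup\{t\}$.
- For each hyperedge $E$, a row has value 1 in the columns of $S_E$, and a sensitive cell in column $t$.

Here $M$ exceeds the number of cells of value 1, and all other inner cells are zero. The cells $(v,t)$ have weight 1. All other suppressible cells have weight 0, and we may assume that they are suppressed. Let $X$ be the set of vertices $v$ for which $(v,t)$ is suppressed.

Consider the flow from row $E$ to column $t$ that avoids the cell $(E,t)$. A cut of finite capacity has a column part $S$ with $S_E\subseteq S\subseteq\{1,\dots,\mu\}$. The other rows contribute to it as follows.

- The rows of the first kind contribute $M|S|$ in total.
- Each other hyperedge $E'$ contributes $|S_{E'}\cap S|$.
- A vertex $v$ contributes 0 if $T_v\subseteq S$ and $v\notin X$, and contributes $|T_v\cap S|$ otherwise.

By the choice of $M$, the minimum is attained at $S=S_E$. The maximum flow is therefore

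$$g_E+\sum_{v\in E\cap X}|T_v|,$$

where $g_E$ depends neither on $X$ nor on the values of the sensitive cells.

Give the cell $(E,t)$ value $g_E+1$, lower level $g_E+1$ and upper level 0. It is protected exactly when $X$ meets $E$. So the feasible sets $X$ are the vertex covers, and their weight is $|X|$. This proves the first assertion.

Starting from a 3-SAT formula with $z$ variables, the composed reduction gives $N=z^{O(1)}$ and $m=O(\log z)$, with polynomially bounded entries. The running time in the statement would then be $2^{z^{o(1)}}$, contradicting ETH. □

## 6 Conclusions

The choice of loss measure decides which guarantees are possible in cell suppression. For nonnegative tables with polynomially bounded data, under rule (A) or (B), the best polynomial-time ratio for the number of secondary suppressions is $\Theta(\log N)$ unless $\mathcal P=\mathcal{NP}$. For the suppressed value, even one sensitive cell rules out every polylogarithmic ratio, unless $\mathcal{NP}$ has quasi-polynomial algorithms. The same is true of the number of suppressions when zeros and totals must both be published. With a fixed number of columns, every choice of weights admits an approximation scheme.

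Three questions remain open here. Theorem 3.1 does not cover a sensitive grand total or, when totals are published, a cell whose protection level exceeds every inner entry outside its row and column. Our algorithms rely on the network model, and so do not extend to tables of higher dimension. Finally, we were unable to obtain a ratio below 2 for the minimum-weight bridgeless subgraph problem with an arbitrary set of sensitive cells.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, "Proof Verification and the Hardness of Approximation Problems", *Journal of the ACM*, 45 (1998) 501–555.

[2] J. Bar-Ilan, G. Kortsarz, D. Peleg, "Generalized Submodular Cover Problems and Applications", *Theoretical Computer Science*, 250 (2001) 179–200.

[3] D. Chakrabarty, C. Chekuri, S. Khanna, N. Korula, "Approximability of Capacitated Network Design", *Algorithmica*, 72 (2015) 493–514.

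[4] D. Chakrabarty, R. Krishnaswamy, S. Li, S. Narayanan, "Capacitated Network Design on Undirected Graphs", *Proceedings of APPROX*, 2013.

[5] L.H. Cox, "Network Models for Complementary Cell Suppression", *Journal of the American Statistical Association*, 90 (1995) 1453–1462.

[6] I. Dinur, V. Guruswami, S. Khot, O. Regev, "A New Multilayered PCP and the Hardness of Hypergraph Vertex Cover", *SIAM Journal on Computing*, 34 (2005) 1129–1146.

[7] I. Dinur, D. Steurer, "Analytical Approach to Parallel Repetition", *Proceedings of STOC*, 2014.

[8] G. Even, G. Kortsarz, W. Slany, "On Network Design Problems: Fixed Cost Flows and the Covering Steiner Problem", *ACM Transactions on Algorithms*, 1 (2005) 74–101.

[9] M. Fischetti, J.J. Salazar, "Models and Algorithms for the 2-Dimensional Cell Suppression Problem in Statistical Disclosure Control", *Mathematical Programming*, 84 (1999) 283–312.

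[10] A. Frank, "Augmenting Graphs to Meet Edge-Connectivity Requirements", *SIAM Journal on Discrete Mathematics*, 5 (1992) 25–53.

[11] A.M. Frieze, M.R.B. Clarke, "Approximation Algorithms for the m-Dimensional 0-1 Knapsack Problem: Worst-Case and Probabilistic Analyses", *European Journal of Operational Research*, 15 (1984) 100–109.

[12] D. Gusfield, "A Graph Theoretic Approach to Statistical Data Security", *SIAM Journal on Computing*, 17 (1988) 552–571.

[13] J.P. Kelly, B.L. Golden, A.A. Assad, "Cell Suppression: Disclosure Protection for Sensitive Tabular Data", *Networks*, 22 (1992) 397–417.

[14] G. Kortsarz, Z. Nutov, "Tight Approximation Algorithm for Connectivity Augmentation Problems", *Journal of Computer and System Sciences*, 74 (2008) 662–670.

[15] E. Porat, A. Rothschild, "Explicit Nonadaptive Combinatorial Group Testing Schemes", *IEEE Transactions on Information Theory*, 57 (2011) 7982–7989.

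[16] R. Ravi, W. Zhang, M. Zlatin, "Approximation Algorithms for Steiner Tree Augmentation Problems", arXiv:2207.07983.

[17] R. Raz, "A Parallel Repetition Theorem", *SIAM Journal on Computing*, 27 (1998) 763–803.

[18] D.P. Williamson, M.X. Goemans, M. Mihail, V.V. Vazirani, "A Primal-Dual Approximation Algorithm for Generalized Steiner Network Problems", *Combinatorica*, 15 (1995) 435–454.

[19] L.A. Wolsey, "An Analysis of the Greedy Algorithm for the Submodular Set Covering Problem", *Combinatorica*, 2 (1982) 385–393.
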